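\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Prb}{Pr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\one}{\mathbf 1}

\title{The Value of Peer Review When Gaming the Screen Is Free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A journal whose experts read a fraction $p$ of papers can screen the
rest by machine, but authors who own the machine can choose what it reports.
This paper determines what any grading rule can achieve when such gaming is
free. A risk-neutral author writes a sequence of independent papers from a
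known distribution. The screen has finitely many scores, expert review is
random and exact, and a competitive market that sees only the author's grades
prices each paper as it appears. If the journal remembers only what it
publishes, prices explain at most a share $p$ of the variance of quality, as
they would with no screen. If it can commit to a sealed record and the author
is patient, it can approximate any finite grading of honest scores and
verdicts, together with any truth-inducing schedule of lifetime rewards whose
variance is at most that of prices. No rule exceeds this variance budget in the
long run. The screen's information is thus recovered, even without experts, at
a loss of exact order $\sqrt{1-\delta}$, where $\delta$ is the discount factor.
In the patient limit, the largest reward for a good paper is of order $\sqrt p$
instead of $p$.
\end{abstract}
\vspace{1em}\noindent\textbf{Keywords:} certification; peer review; gaming;
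reputation; dynamic mechanism design

\newpage

\section{Introduction}

An automated referee is available to both sides of a submission. The journal
can use it to find flaws, and the author can use it to hide the same flaws
first. \citet{fourie2026} works out the consequence for a journal whose experts
reach only some of its papers. When hiding a flaw is cheap enough, every paper
passes the screen, and only the papers that experts read are sorted at all.

That conclusion concerns two particular rules and authors who submit once. An
editor needs to know more. She can add grades, ask authors questions, check
their answers against expert verdicts, and let today's submission affect the
treatment of the next. This paper asks what the best use of all these
instruments can achieve. How much can readers learn from a screen that costs
nothing to game? And how strongly can a journal with few experts reward good
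work?

The obvious remedy is a quota: an author who claims a good paper today gets
fewer stamps tomorrow. But the journal does not set the value of its stamp.
Readers do. If they know that an author has exhausted her quota, they stop
holding a missing stamp against her. Her future papers then fetch their average
quality, exactly as they would have done on average anyway. A punishment that
the market can see therefore costs the author nothing. A secret punishment
seems no better, because readers see her past stamps and can count them.

I study the question by repeating Fourie's model. An author writes one paper
per period, with quality drawn independently from a known distribution. She
sees the screen's true score, which takes finitely many values, and can present
any score she likes. An expert reads the paper with probability $p$ and learns
its quality. The journal commits to a grading rule and makes no payments. The
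market sees every grade the author has received, sees nothing else, and pays
each paper its expected quality. The author maximises the expected discounted
sum of these prices.

The answer depends on what the journal may remember. With \emph{open records}
it conditions on the past only through the grades it has published. Then no
rule does better than discarding the screen. Prices explain at most a share $p$
of the variance of quality, and a good paper earns at most $p$ more than a bad
one, however patient the author is.

With \emph{sealed records} the journal may also keep information that readers
do not see. The main theorem characterises what is then possible for patient
authors. Choose any finite way of grading true scores and expert verdicts.
Separately, choose any schedule of lifetime rewards under which presenting the
true score is optimal. The two can be approximately combined if and only if
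\emph{the variance of the reward does not exceed the variance of the price}.
The inequality is necessary, in long-run averages, at every discount factor.
The equilibria that approach it are exact: the author has no profitable
deviation, and the market applies Bayes' rule to her whole publication history.

Two results follow. First, the erosion of the screen can be undone. A single
stamp keeps almost all the value it would have with honest authors, even if no
expert ever reads a paper. The least accuracy that must be given up is of exact
order $\sqrt{1-\delta}$, where $\delta$ is the discount factor between papers.

Second, a screen that anyone can game raises the value of expert review. In the
patient limit, the largest reward for a good paper is the geometric mean of two
accuracies: that of honest evaluation, and that of the best one-shot score that
cannot be gamed. This reward is of order $\sqrt p$. With Fourie's illustrative
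screen and half of all papers good, reading one paper in a hundred supports a
reward for which open records need seven in a hundred.

The paper contributes to three literatures. The first studies certification and
gaming. \citet{frankel2019,frankel2022}, \citet{perez2022} and \citet{ball2025}
analyse one-shot scores and tests, where information survives chiefly because
manipulation is costly. \citet{achim2026} and \citet{bichler2026} show how
review suffers as artificial intelligence lowers such costs. Here the cost is
zero and the information is nevertheless recovered.

The second studies repeated communication. Quotas elicit information when the
designer controls the allocation \citep{jackson2007,frankel2016}, and
\citet{blanchard2024} obtain losses of order at most $\sqrt{1-\delta}$ in such
problems. Rankings are credible when many items are reported on at once
\citep{chakraborty2007}. Here papers are priced one at a time, by a market that
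cannot commit. \citet{corrao2023} give the limits of one-shot mediation when
the sender's preferences do not depend on the state, and \citet{kuvalekar2022}
show that repetition without feedback does not help such a sender. The result
on open records is of this kind. \citet{best2024} restore communication by
publishing coarse summaries of feedback on the sender's accuracy.
\citet{jain2026} restores it without feedback in an approximate equilibrium, in
which the receiver enforces quotas and sometimes departs from his best
response. The construction below needs neither feedback nor any such departure.

The third studies what to conceal in order to provide incentives
\citep{abreu1991,ekmekci2011}. \citet{horner2021} find the Gaussian rating that
maximises effort when a market learns about persistent ability and the rater
observes performance directly. \citet{sugaya2023} bound incentives in repeated
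games by decomposing the variance of payoffs, and the necessary condition below
uses the same idea. The journal's record is a promised utility in the sense of
\citet{spear1987}. What is new is a way to keep that promise \emph{exactly
independent} of the published history. This is what makes the variance bound
attainable.

Section 2 describes the model and Section 3 the rewards that gaming permits.
Section 4 compares open and sealed records and states the main theorem. Section
5 finds the largest reward to quality, and Section 6 the cost of gaming.
Section 7 concludes. Proofs are in Appendix A and extensions in Appendix B.

\section{The model}

An author submits one paper in each period $t=0,1,2,\dots$. Its quality is
$q_t\in\{0,1\}$. The screen's true score is $\theta_t$, normalised so that
$\Prb(q_t=1\mid\theta_t)=\theta_t$. The pairs $(\theta_t,q_t)$ are independent
and identically distributed, with a commonly known law. The score takes
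finitely many values, at least two, all in $(0,1)$. Write
\[
 \pi=\E\theta,\qquad Q=\pi(1-\pi),\qquad \sigma^2=\Var\theta,\qquad
 \rho=\sigma^2/Q\in(0,1).
\]
The pass--fail screen of \citet{fourie2026} passes a good paper with
probability $\alpha$ and a bad one with probability $\beta$. For
$0<\beta<\alpha<1$ it is the case of two scores,
\[
 \theta^+=\frac{\pi\alpha}{\pi\alpha+(1-\pi)\beta},\qquad
 \theta^-=\frac{\pi(1-\alpha)}{\pi(1-\alpha)+(1-\pi)(1-\beta)}.
\]

The journal first commits to an \emph{institution}, which consists of a set of
messages and a possibly random grading rule. Each period then has four steps.
\begin{enumerate}
\item The author sees $\theta_t$ and privately sends any message at no cost.
The message includes the score her manuscript will show. The journal never sees
the true score.
\item With probability $p\in[0,1)$, independently of everything else, an expert
reads the paper and gives the verdict $r_t=q_t$. Otherwise $r_t=\varnothing$.
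The journal and the author see $r_t$.
\item The journal publishes a grade $g_t$. It may also send the author a
private note.
\item The market pays a price $P_t\in[0,1]$ that depends on $g_0,\dots,g_t$.
\end{enumerate}
Messages, notes and grades may lie in any standard Borel spaces. Records are
\emph{open} if the grade and note are drawn afresh from a law that depends only
on past grades and the current message and verdict. With \emph{sealed} records
the rule is unrestricted: it may also use past messages, verdicts and secret
random draws. In both cases the rule itself is public.

An \emph{equilibrium} is a strategy and a sequence of price functions such that
the strategy maximises $\E\sum_t\delta^tP_t$, where $\delta\in(0,1)$, and
$P_t=\E[q_t\mid g_0,\dots,g_t]$ almost surely.

Let $\omega=(\theta,r)$ be the evidence about a paper. It ranges over the
finite set $\Omega$ of pairs with positive probability. A market that saw this
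evidence would pay $\pi+X(\omega)$, where
\[
 X=\theta-\pi+\one\{r\neq\varnothing\}(q-\theta).
\]
Those prices would explain a share
\[
 \bar I=\E X^2/Q=\rho+p(1-\rho)
\]
of the variance of quality. This is the accuracy of honest evaluation.

\section{The value of a paper to its author}

A paper can affect the prices of later papers as well as its own. Write
\[
 Y_t=P_t-\pi,\qquad S_t=\sum_{k\geq0}\delta^kY_{t+k},\qquad
 D_t(\omega)=\E[S_t\mid\omega_t=\omega].
\]
The \emph{reward schedule} $D_t$ says how the evidence about paper $t$ changes
the author's expected lifetime income.

For any schedule $D$ on $\Omega$, an author with score $\theta$ who presents
$\theta'$ expects
\[
 u_D(\theta,\theta')=\sum_r\Prb(r\mid\theta)\,D(\theta',r).
\]
Call $D$ \emph{proper} if $\E D=0$ and
$u_D(\theta,\theta)\geq u_D(\theta,\theta')$ for all scores $\theta,\theta'$.
The proper schedules form a closed convex cone $\mathcal K$, which contains
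zero. Define $R(D)=\E[XD]/Q$.

\begin{lemma}[Prices and rewards]\label{lem:basic}
In every equilibrium of every institution, and for every $t$:
\begin{enumerate}
\item[(i)] $\E[Y_t\mid g_0,\dots,g_{t-1}]=0$ and
$Y_t=\E[X(\omega_t)\mid g_0,\dots,g_t]$;
\item[(ii)] $D_t$ is proper;
\item[(iii)] $R(D_t)=\E[S_t\mid q_t=1]-\E[S_t\mid q_t=0]$.
\end{enumerate}
\end{lemma}

An \emph{outcome} of an equilibrium is a limit point $(I,D)$, as $T\to\infty$,
of the bounded sequence
\[
 \frac1T\sum_{t<T}\bigl(\E Y_t^2/Q,\;D_t\bigr).
\]
The number $I$ is the \emph{accuracy} of prices, and part (i) implies
$I\leq\bar I$. The number $R(D)$ is the \emph{reward to quality}: by part
(iii), it is the extra lifetime income from writing a good paper instead of a
bad one.

Proper schedules are scoring rules in the sense of \citet{savage1971}. For a
schedule $D$, let $U(\theta)=u_D(\theta,\theta)$ and
$d(\theta)=p\,[D(\theta,1)-D(\theta,0)]$, with $d=0$ if $p=0$. The quantity
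$d(\theta)$ is the expected stake on the expert's verdict.

\begin{lemma}[Rewards need experts]\label{lem:proper}
Every proper schedule satisfies
\[
 R(D)\leq\max_\theta d(\theta)
 \qquad\text{and}\qquad
 \E[XD]\leq\sqrt{p\,\E\!\left[\frac{\theta}{1-\theta}\right]\E D^2}.
\]
\end{lemma}

A high score can be rewarded only to the extent that presenting it puts
something at stake before an expert. In particular $X$ is not proper. An author
paid according to $X$ would always present the highest score.

\section{Open versus sealed records}

With open records the erosion of the screen cannot be designed away.

\begin{proposition}[Open records]\label{prop:open}
With open records, for every $\delta$, every equilibrium outcome satisfies
$I=R(D)\leq p$. The bound is attained by ignoring the screen and publishing the
expert's verdict.
\end{proposition}

The author's future is worth the same after every history, so a paper's reward
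is simply its price. A verdict can move that price by at most one, and it
arrives with probability $p$. Lemma~\ref{lem:proper} then bounds the reward and
the accuracy together.

Sealed records allow price and reward to differ. A \emph{grading scheme} is a
rule $\gamma(g\mid\omega)$ that assigns one of finitely many grades to the
evidence, possibly at random. Write $\mu(g)>0$ for the frequency of grade $g$
and $\bar y(g)=\E[X\mid g]$. If authors could not game the screen, the grade
would fetch $\pi+\bar y(g)$.

\begin{theorem}[The variance budget]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] For every $\delta$ and every institution, each equilibrium outcome
$(I,D)$ has $D$ proper and
\begin{equation}
 \E D^2\leq QI. \label{eq:budget}
\end{equation}
\item[(ii)] Take any grading scheme and any proper $D$ with
$\E D^2<\E\bar y^2$. There are $C$ and $\delta_0<1$ such that, for every
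$\delta\geq\delta_0$, some institution with sealed records has an equilibrium
with the following properties, for some $\varepsilon\leq C\sqrt{1-\delta}$. The
author always presents her true score. Each grade follows the scheme with
probability $1-\varepsilon$ and is otherwise independent of the paper. Grades
are independent over time with law $\mu$. In every period,
\[
 P_t=\pi+(1-\varepsilon)\,\bar y(g_t),\qquad D_t=(1-\varepsilon)D.
\]
\end{enumerate}
\end{theorem}

The right side of \eqref{eq:budget} is the long-run variance of prices.
Equality is approached by shrinking $D$ slightly, so the two parts together
identify the limit set of outcomes as $\delta\to1$. It consists of all $(I,D)$
with $D$ proper and $\E D^2/Q\leq I\leq\bar I$. Subject to that budget, the
journal can decide separately what readers learn and what authors earn.

The budget holds because rewards can only be paid in prices. Bayesian prices
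are serially uncorrelated here, so their variance fixes the variance of
lifetime income. The rewards for different papers are orthogonal components of
that income and must share its variance.

To attain the budget, the journal keeps a secret balance for the author, which
earns interest at the rate $1/\delta-1$. Her opening balance is random and
widely spread. In an \emph{ordinary} period the journal grades the paper as
presented, debits the amount by which the grade's price exceeds $\pi$, and
credits $D$. Inflating the score then gains nothing, since the higher price is
repaid later. When the balance is near either end of its range, the journal may
instead hold a \emph{settlement} period. It ignores the paper and draws a grade
that depends on the balance.

The difficulty is that readers know all this. They should infer from a stamp
that the balance has fallen, and then discount the author's later failures.
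Settlements offset this inference. A stamp usually means a small debit, but
occasionally it means that the balance is very high. The proof sizes the
settlements so that the two effects cancel for every grade. It then adds a fair
secret lottery which restores the whole distribution of the balance. Readers
thus learn nothing about the balance, however long they watch. The room for
this lottery is the gap between the variance of prices and that of $D$.

The simplest application takes $D=0$ and uses Fourie's scalable evaluation as
the scheme. A paper is stamped if an expert approves it, or if it is unread and
passes the screen. Let $\Pi_S$ be the price difference between stamped and
unstamped papers when nobody games.

\begin{corollary}[The stamp survives]\label{cor:stamp}
For a pass--fail screen with $0<\beta<\alpha<1$, any $p\in[0,1)$ and $\delta$
close enough to one, a journal with one stamp and sealed records has an
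equilibrium with no gaming and premium $\Pi_S-O(\sqrt{1-\delta})$. The same
institution and prices form an equilibrium at every cost $\kappa\geq0$ of
making a failing paper pass. If $\kappa>0$, gaming is strictly unprofitable.
\end{corollary}

With one-shot authors, an equilibrium without gaming needs a premium of at most
$\kappa/(1-p)$ when displaying the stamp is free \citep{fourie2026}. With
patient authors and sealed records, the premium need not depend on $\kappa$.

\section{Expert review and the reward to quality}

The institution in Corollary~\ref{cor:stamp} informs readers but gives the
author no lifetime gain from a better paper. Such a gain requires experts. To
measure it, define
\[
 G=\max_{D\in\mathcal K}\left\{1-\frac{\E(q-\pi-D)^2}{Q}\right\}.
\]
This is the accuracy of the best one-shot score that cannot be gamed, for an
evaluator who can commit to paying any score, however extreme.

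\begin{proposition}[The value of peer review]\label{prop:reward}
Let $0<p<1$.
\begin{enumerate}
\item[(i)] Every equilibrium outcome satisfies $R(D)\leq\sqrt{IG}$. With sealed
records, for each $I\in(0,\bar I]$, accuracy $I$ and reward $\sqrt{IG}$ can be
approached together as $\delta\to1$. The supremum of the reward is therefore
\[
 R^*=\sqrt{\bar I\,G}.
\]
\item[(ii)] For a fixed screen, $R^*$ is of exact order $\sqrt p$ as $p\to0$,
because
\[
 \frac{p}{1-\rho+p\rho}\leq G\leq
 \frac pQ\,\E\!\left[\frac{\theta}{1-\theta}\right].
\]
\item[(iii)] For a pass--fail screen, with
$v_\pm=\Prb(\theta=\theta^\pm)\,\theta^\pm(1-\theta^\pm)$,
\[
 G=\frac pQ\left[\frac{(\sigma^2+v_+)^2}{p\sigma^2+v_+}+v_-\right].
\]
\end{enumerate}
\end{proposition}

To reward quality by $R$ when verdicts arrive with probability $p$, each
verdict must move lifetime income by about $R/p$. This uses variance of order
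$R^2/p$. Without a screen, prices have variance of order $p$, so $R$ is of
order $p$. With a screen their variance stays of order one, and $R$ can be of
order $\sqrt p$. The screen makes grades on unread papers valuable, and the
journal uses those grades to pay out what the experts have awarded. For the
same reason accuracy and reward do not conflict in the patient limit: the
largest reward is reached at the largest accuracy.

\begin{table}[htbp]
\centering
\begin{tabular}{cccc}
\toprule
 & Open records & \multicolumn{2}{c}{Sealed records, $\delta\to1$}\\
Coverage $p$ & Accuracy and reward & Accuracy $\bar I$ & Reward $R^*$\\
\midrule
0.25 & 0.250 & 0.477 & 0.403\\
0.05 & 0.050 & 0.338 & 0.161\\
0.01 & 0.010 & 0.310 & 0.070\\
\bottomrule
\end{tabular}
\caption{The best outcomes under free gaming, for the illustrative values
$\alpha=0.75$, $\beta=0.20$ and $\pi=0.5$.}
\label{tab:numbers}
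\end{table}

Table~\ref{tab:numbers} gives examples. The order of limits matters. Lifetime
income has range at most $1/(1-\delta)$, so Lemma~\ref{lem:proper} gives
$R(D)\leq p/(1-\delta)$. The scarcer the experts, the more patient the author
must be before the square-root law applies.

\section{The cost of gaming}

Settlement periods give some papers grades unrelated to their quality. No other
design avoids a loss of the same order.

\begin{proposition}[The rate of recovery]\label{prop:rate}
Fix the screen and $p\in[0,1)$. There are constants $c,C>0$ such that every
equilibrium outcome of every institution satisfies
$\bar I-I\geq c\sqrt{1-\delta}$ and, for $\delta$ close enough to one, some
equilibrium outcome with sealed records satisfies
$\bar I-I\leq C\sqrt{1-\delta}$.
\end{proposition}

Honest prices are not a proper schedule. If the journal is to come close to
them, it must keep moving the author's continuation value. These movements
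accumulate, and they can be honoured only by misgrading some papers. The
proposition identifies the order of this loss. It does not identify the best
constant, and the constants in the construction are large.

\section{Conclusion}

A screen that authors can game for free need not be worthless. It adds nothing
to the best attainable accuracy or reward if the journal remembers only what it
publishes. With a sealed record and patient authors it yields almost all of its
information, and it raises the reward that scarce experts can support from $p$
to order $\sqrt p$. One inequality describes the limit: truthful rewards cannot
vary more than prices do.

The institution that achieves this has real costs. It favours some authors by
secret lottery and knowingly misgrades a small share of papers. It must track
identities and know each author's distribution of scores, so the editor cannot
be blind even if the experts are. The results also assume that the journal can
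commit, that every paper goes to the same certifier, that authors cannot start
again under a new name, and that the market has no other news about quality.
Review is random, and quality is exogenous and independent across papers.
Targeted review, chosen effort and hidden persistent ability are not covered.
Finally, the positive results establish that good equilibria exist, not that
they are unique, and accuracy and reward are not measures of welfare.

\newpage
\appendix

\section{Proofs}

Throughout, $X_t=X(\omega_t)$ and $\|D\|^2=\E D^2$. Let $H_t$ be the author's
history just before she sees $\theta_t$. It includes all earlier evidence and
grades, and is independent of $\omega_t$.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Quality $q_t$ is independent of earlier grades, which gives the first claim in
(i). Given $\omega_t$, it is independent of the entire sequence of grades. This
gives the second claim, and also $\Cov(q_t,S_t)=\E[X_tS_t]=\E[XD_t]$, which is
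(iii).

For (ii), $\E D_t=\E S_t=0$ by (i). Consider the deviation in which, when
$\theta_t=\theta$, the author behaves from then on as if $\theta_t$ had been
$\theta'$. The true score affects play only through her behaviour and the law
of $r_t$. Conditional on $r_t=r$, the grades therefore have the same law as in
equilibrium conditional on $\omega_t=(\theta',r)$, an event of positive
probability. The deviation changes her conditional expectation of $S_t$ from
$u_{D_t}(\theta,\theta)$ to $u_{D_t}(\theta,\theta')$, and it cannot be
profitable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proper}]
Since $u_D(\theta,\theta')=U(\theta')+(\theta-\theta')d(\theta')$, a schedule
with mean zero is proper exactly when
\begin{equation}
 U(\theta')-U(\theta)\leq(\theta'-\theta)\,d(\theta')
 \quad\text{for all }\theta,\theta'. \label{eq:ic}
\end{equation}
Let $\chi=\one\{r\neq\varnothing\}(q-\theta)$. Given $\theta$, it has mean
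zero, variance $p\theta(1-\theta)$ and covariance $\theta(1-\theta)d(\theta)$
with $D$. Hence
\begin{equation}
 \E[XD]=\Cov(\theta,U)+\E[\theta(1-\theta)d],\qquad
 \E[\theta(1-\theta)d^2]\leq p\,\|D\|^2, \label{eq:moments}
\end{equation}
the second by the conditional Cauchy--Schwarz inequality. For an independent
copy $\theta'$ of $\theta$, inequality \eqref{eq:ic} gives
\[
 \Cov(\theta,U)
 =\E\bigl[\one\{\theta'>\theta\}(\theta'-\theta)(U(\theta')-U(\theta))\bigr]
 \leq\E\bigl[\one\{\theta'>\theta\}(\theta'-\theta)^2d(\theta')\bigr].
\]
The right side is at most $\sigma^2\max d$. As
$\sigma^2+\E[\theta(1-\theta)]=Q$, the first bound follows. The right side is
also at most $\E[\theta^2|d|]$, so $\E[XD]\leq\E[\theta|d|]$. The
Cauchy--Schwarz inequality and \eqref{eq:moments} give the second bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:open}]
At the start of period $t$ the author can discard her history, draw a
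fictitious one from the equilibrium law of $H_t$ given the published grades,
and follow her strategy from there. Future papers are independent of the past,
and the journal uses only the published past. This deviation therefore yields
$\E[S_t\mid g_0,\dots,g_{t-1}]=0$, whatever her true history. Optimality
requires $\E[S_t\mid H_t]\geq0$ almost surely. Since $\E S_t=0$, equality
holds.

As $H_{t+1}$ includes $\omega_t$, it follows that $\E[S_{t+1}\mid\omega_t]=0$
and $D_t=\E[Y_t\mid\omega_t]$. Prices lie in $[0,1]$, so this schedule has
$d\leq p$. By Lemmas~\ref{lem:basic} and \ref{lem:proper},
$\E Y_t^2=\E[X_tY_t]=QR(D_t)\leq Qp$. Averaging proves the bound. Publishing
only the verdict gives $Y_t=\one\{r_t\neq\varnothing\}(q_t-\pi)$, whose
variance is $Qp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The schedule $D$ is proper because each $D_t$ is and $\mathcal K$ is closed and
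convex. By Lemma~\ref{lem:basic}(i) the $Y_t$ are orthogonal. Prices before
period $t+k$ are independent of $\omega_{t+k}$, so
$\E[S_t\mid\omega_{t+k}]=\delta^kD_{t+k}(\omega_{t+k})$. These are the
projections of $S_t$ on the spaces of mean-zero functions of
$\omega_t,\omega_{t+1},\dots$, which are mutually orthogonal. Bessel's
inequality gives
\[
 \sum_{k\geq0}\delta^{2k}\|D_{t+k}\|^2\leq\E S_t^2
 =\sum_{k\geq0}\delta^{2k}\E Y_{t+k}^2.
\]
For a bounded sequence $(x_t)$, the average over $t<T$ of
$\sum_k\delta^{2k}x_{t+k}$ differs from $(1-\delta^2)^{-1}$ times the average
of $x_t$ by $O(1/T)$. Together with convexity of the squared norm, this yields
\[
 \Bigl\|\frac1T\sum_{t<T}D_t\Bigr\|^2\leq\frac1T\sum_{t<T}\|D_t\|^2
 \leq\frac1T\sum_{t<T}\E Y_t^2+O(1/T).
\]
Pass to the limit along the subsequence that defines the outcome.
\end{proof}

Part (ii) uses a theorem of \citet{strassen1965}. For a finite measure $m$ on
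the line, let $\Phi_m(k)=\int\max\{w-k,0\}\,m(dw)$. Suppose that probability
measures $m_1$ and $m_2$ have the same finite mean and that
$\Phi_{m_1}\leq\Phi_{m_2}$ everywhere. Then some Markov kernel carries $m_1$ to
$m_2$ and has mean $w$ at $m_1$-almost every $w$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
In Steps 1--4, expectations involving $(\omega,g)$ refer to the grading scheme
applied to true evidence.

\emph{Step 1: constants.} For $\varepsilon\in[0,1/2]$ define
\[
 y(g)=(1-\varepsilon)\bar y(g),\qquad s=y(g)-D(\omega),\qquad
 a(g)=\E[s\mid g],\qquad b(g)=\E[s^2\mid g].
\]
Then $\E y=\E a=0$, $|y|\leq1$ and $|s|\leq L:=1+\max|D|$. Also
\begin{equation}
 \E[ay]-\tfrac12\E b=\tfrac12\bigl(\E y^2-\E D^2\bigr). \label{eq:slack}
\end{equation}
Put $\Lambda=(\E\bar y^2-\E D^2)/4>0$. Choose $\varepsilon_0\in(0,1/2]$ so that
\eqref{eq:slack} is at least $\Lambda$ whenever
$\varepsilon\leq\varepsilon_0$.

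The function $\bar y$ has mean zero and positive variance, so
$\eta=\frac14\min\{\max\bar y,-\min\bar y\}$ lies in $(0,1/4]$. Let $\xi$ be
uniform on $[-L,L]$ and let $h(x)=\E\max\{\xi-x,0\}$. The function $h$ is
convex and 1-Lipschitz, and is strictly convex on $[-L,L]$. It satisfies
$h(x)\geq-x$, with equality for $x\leq-L$.

If $|x|\leq L+\eta$, the convex hull of the values of $x-y$ contains
$[x-2\eta,x+2\eta]$, which meets $(-L,L)$. Jensen's inequality is therefore
strict: $\E h(x-y)>h(x)$. By continuity and compactness there is $J>0$ with
\begin{equation}
 \E h(x-y)-h(x)\geq J\quad\text{for all }|x|\leq L+\eta,\
 \varepsilon\in[0,1/2]. \label{eq:jensen}
\end{equation}
Fix $M=\max\{2L,\;2L^2/\eta,\;(14L^2+\Lambda)/J\}$. None of
$L,\Lambda,\varepsilon_0,\eta,J,M$ depends on $\delta$. Now set
\[
 B=\frac12\sqrt{\frac{\Lambda}{1-\delta}},\qquad
 \varepsilon=\frac{M}{B+M},\qquad
 \tau=\frac{1-\delta}{\delta}(B+L+1).
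\]
Thus $\varepsilon\leq2M\Lambda^{-1/2}\sqrt{1-\delta}$. As $\delta\to1$ we have
$\tau\to0$ and $2(B+M)\tau\to\Lambda/2$. For all $\delta$ close enough to one,
\begin{equation}
 B\geq L+2,\qquad \varepsilon\leq\varepsilon_0,\qquad \tau\leq\eta/2,\qquad
 2(B+M)\tau\leq\Lambda. \label{eq:large}
\end{equation}

\emph{Step 2: the law of the balance.} Define
\[
 c_+(g)=-\frac{b(g)}{2(M+a(g))},\qquad c_-(g)=\frac{b(g)}{2(M-a(g))}.
\]
Since $M\pm a\geq M/2$, both are at most $L^2/M\leq\eta/2$ in absolute value.
Write $\langle z\rangle$ for the law of $z+\xi$, and $\lambda_z$ for Lebesgue
measure on $[-B+z,B+z]$. For each grade, suppressing the argument $g$ on the
right, let
\[
 A_g=(M+a)\,\langle B+y+c_+\rangle+(M-a)\,\langle-B+y+c_-\rangle.
\]
This measure has mass $2M$ for every $g$.

Consider the following joint law. With probability $1-\varepsilon$ the period
is ordinary and the balance $W$ is uniform on $[-B,B]$. With probability
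$\varepsilon$ it is a settlement, a grade $g$ is drawn from $\mu$, and $W$ is
drawn from $A_g/(2M)$. With $N=2(B+M)$, the marginal law of $W$ is $\nu/N$,
where
\[
 \nu=\lambda_0+\sum_g\mu(g)A_g.
\]
Its first moment is $\E[2aB+2My]=0$.

Draw the evidence $\omega$ independently of all this. In an ordinary period,
draw $g$ from $\gamma(\cdot\mid\omega)$ and put $Z=W-y(g)+D(\omega)$. In a
settlement, put $Z=W-y(g)$. The grade has law $\mu$ in both kinds of period, so
the probability of a settlement given any grade is $\varepsilon$. Given $g$,
the law of $Z$ is $\zeta_g/N$, where
\[
 \zeta_g=\E[\lambda_{-s}\mid g]
 +(M+a)\,\langle B+c_+\rangle+(M-a)\,\langle-B+c_-\rangle.
\]
Its first moment is $-2Ba+2Ba-b/2+b/2=0$. It is supported on
$|w|\leq B+L+\eta/2$.

\emph{Step 3: $\nu$ is more spread out than each $\zeta_g$.} I claim that
\begin{equation}
 \Phi_\nu(k)\geq\Phi_{\zeta_g}(k)+\Lambda
 \quad\text{for }0\leq k\leq B+L+\eta. \label{eq:gap}
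\end{equation}
Write $x=k-B$ and $f(x)=\frac12\min\{x,0\}^2$. Since $B\geq L+2$, the
components located near $-B$ lie below zero, as do the left endpoints of the
Lebesgue components. For $k\geq0$ we therefore have
\begin{align*}
 \Phi_\nu(k)&=f(x)+\E\bigl[(M+a)\,h(x-y-c_+)\bigr],\\
 \Phi_{\zeta_g}(k)&=\E[f(x+s)\mid g]+(M+a(g))\,h(x-c_+(g)).
\end{align*}

Suppose first that $x\leq-L-\eta$. Then $x+s\leq0$ and $x-c_+\leq-L$, so
\[
 \Phi_{\zeta_g}(k)=\tfrac12x^2+ax+\tfrac12b+(M+a)(c_+-x)=\tfrac12x^2-Mx.
\]
Using $h(z)\geq-z$ and $\E y=\E a=0$,
\[
 \Phi_\nu(k)\geq\tfrac12x^2+\E[(M+a)(y+c_+-x)]
 =\tfrac12x^2-Mx+\E[ay]-\tfrac12\E b.
\]
The difference is at least $\Lambda$ by \eqref{eq:slack}. This is where the
variance budget is used.

Suppose next that $|x|\leq L+\eta$. Then $|x+s|\leq3L$, so
$f(x+s)\leq\frac92L^2$. For $|z|\leq3L$ we have $0\leq h(z)\leq4L$, and hence
\[
 \bigl|(M+a)h(z-c_+)-Mh(z)\bigr|\leq(M+a)|c_+|+|a|h(z)\leq\tfrac92L^2.
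\]
Apply this with $z=x-y$ and with $z=x$. By \eqref{eq:jensen},
$\Phi_\nu(k)-\Phi_{\zeta_g}(k)\geq MJ-14L^2\geq\Lambda$. This proves
\eqref{eq:gap}.

\emph{Step 4: interest and the lottery.} Let $\zeta_g'$ be the image of
$\zeta_g$ under $w\mapsto w/\delta$. This map moves each point of the support
by at most $\tau$. By \eqref{eq:large},
$\Phi_{\zeta_g'}\leq\Phi_{\zeta_g}+N\tau\leq\Phi_{\zeta_g}+\Lambda$, and
$\Phi_{\zeta_g'}(k)=0$ for $k\geq B+L+\eta$. With \eqref{eq:gap}, this gives
$\Phi_{\zeta_g'}(k)\leq\Phi_\nu(k)$ for every $k\geq0$.

Replacing $(y,D)$ by $(-y,-D)$ reflects $\nu$ and $\zeta_g$ about zero. It
leaves \eqref{eq:slack} unchanged, and \eqref{eq:jensen} still holds because
$h(-x)=h(x)+x$. The same argument therefore shows that
\[
 \int\max\{k-w,0\}\,\zeta_g'(dw)\leq\int\max\{k-w,0\}\,\nu(dw)
 \quad\text{for }k\leq0.
\]
The two measures have equal masses and first moments, so this is
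$\Phi_{\zeta_g'}(k)\leq\Phi_\nu(k)$ for $k\leq0$. Strassen's theorem supplies,
for each $g$, a mean-preserving kernel $T_g$ that carries $\zeta_g'/N$ to
$\nu/N$.

\emph{Step 5: the institution.} Messages are scores. The journal secretly draws
$W_0$ from $\nu/N$. In period $t$ it secretly draws the kind of period, and the
grade if it is a settlement, from their conditional law given $W=W_t$ in Step
2. If the author presents $\theta_t'$, an ordinary period has
\[
 g_t\sim\gamma(\cdot\mid\theta_t',r_t),\qquad
 Z_t=W_t-y(g_t)+D(\theta_t',r_t).
\]
In a settlement the journal publishes the grade already drawn and sets
$Z_t=W_t-y(g_t)$. In both cases it draws $W_{t+1}$ from
$T_{g_t}(Z_t/\delta,\cdot)$. The market pays $\pi+y(g_t)$ after every history.

These kernels have their stated properties outside sets that are null under
honest play. Every pair $(\theta',r)$ that can occur has positive probability
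under honest play, whatever the past. Under any strategy, the law of the
journal's record over finitely many periods is thus absolutely continuous with
respect to its honest law. The null sets can be ignored, and $W_t$ is uniformly
bounded under every strategy.

\emph{Step 6: equilibrium.} Suppose the author is honest, and that $W_t$ has
law $\nu/N$ given past grades. Given those grades, period $t$ then has the
joint law of Step 2. So $g_t$ has law $\mu$, and
\[
 \E[X_t\mid g_0,\dots,g_t]=(1-\varepsilon)\bar y(g_t)+\varepsilon\cdot0=y(g_t).
\]
By Step 4, $W_{t+1}$ has law $\nu/N$ given $g_0,\dots,g_t$. By induction,
grades are independent and the prices obey Bayes' rule.

Now let the author use any strategy. Let $o_t$ indicate an ordinary period.
Condition on everything before period $t$, on $W_t$, and on
$o_t,\theta_t,\theta_t'$. Because $T_g$ preserves means, the conditional
expectation of $y(g_t)+\delta W_{t+1}$ is
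\[
 W_t+o_t\,u_D(\theta_t,\theta_t')\leq W_t+o_t\,u_D(\theta_t,\theta_t).
\]
The score $\theta_t$ is independent of the past and of $(W_t,o_t)$, and
$\E u_D(\theta,\theta)=0$. Given the past and $W_t$, the expectation of
$y(g_t)+\delta W_{t+1}$ is therefore at most $W_t$, with equality under
honesty. Iterating, and using that balances are bounded, the conditional
expectation of $S_t$ is at most $W_t$, with equality under honesty. Honesty is
optimal after every history.

Finally, under honesty,
\[
 D_t(\omega)=\E[y(g_t)+\delta W_{t+1}\mid\omega_t=\omega]
 =\E W_t+\E[o_t]\,D(\omega)=(1-\varepsilon)D(\omega).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stamp}]
The honest stamp is informative because $\alpha>\beta$, so
Theorem~\ref{thm:main}(ii) applies with $D=0$. The premium is
$(1-\varepsilon)\Pi_S$. By Step 6 every strategy earns the same expected sum of
discounted prices. A strategy that games with positive probability also pays
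its cost.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reward}]
(i) We have $\E(q-\pi-D)^2=Q-\|X\|^2+\|X-D\|^2$. The maximiser $D^*$ in the
definition of $G$ is thus the projection of $X$ on the closed convex cone
$\mathcal K$. It satisfies $\E[XD^*]=\|D^*\|^2=QG$, and $\E[XD]\leq\E[D^*D]$
for every $D\in\mathcal K$. Hence
\begin{equation}
 \E[XD]\leq\sqrt{QG}\,\|D\|\quad\text{for all }D\in\mathcal K, \label{eq:proj}
\end{equation}
and \eqref{eq:budget} gives $R(D)\leq\sqrt{IG}$.

For the converse, use the scheme that publishes $\omega$ with probability
$I/\bar I$ and a blank otherwise. It has $\E\bar y^2=QI$. Part (ii) shows that
$G>0$. For $z\in(0,1)$, the proper schedule $z\sqrt{I/G}\,D^*$ has variance
$z^2QI$ and reward $z\sqrt{IG}$. Apply Theorem~\ref{thm:main}(ii), let
$\delta\to1$, and then let $z\to1$.

(ii) The upper bound is Lemma~\ref{lem:proper} applied to $D^*$. For the lower
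bound take
\begin{equation}
 D^\circ=\theta-\pi+\one\{r\neq\varnothing\}\frac{q-\theta}{p}, \label{eq:lin}
\end{equation}
the correction used in prediction-powered inference \citep{angelopoulos2023}.
It is proper because $u_{D^\circ}(\theta,\theta')=\theta-\pi$ for every
$\theta'$. It has $\E[XD^\circ]=Q$ and $\|D^\circ\|^2=Q[\rho+(1-\rho)/p]$.
Substitute in \eqref{eq:proj}. The order of $R^*$ follows because
$\rho\leq\bar I\leq1$.

(iii) Properness depends on $D$ only through $(U,d)$. Given $(U,d)$, the
schedule closest to $X=\theta-\pi+\chi$ is $U+d\chi/p$, with $\chi$ as in the
proof of Lemma~\ref{lem:proper}. With two scores and mean zero,
$U=k(\theta-\pi)$ for some $k$. Writing $d_\pm=d(\theta^\pm)$, condition
\eqref{eq:ic} becomes $d_-\leq k\leq d_+$, and
\[
 \|X-D\|^2=\sigma^2(1-k)^2+\frac{v_+}{p}(d_+-p)^2+\frac{v_-}{p}(d_--p)^2.
\]
Drop the constraint $d_-\leq k$. Then $d_-=p$. The other constraint binds
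because $p<1$, and the minimum is at
\[
 k=d_+=\frac{p(\sigma^2+v_+)}{p\sigma^2+v_+}\geq p.
\]
The dropped constraint thus holds. By \eqref{eq:moments},
$QG=\E[XD^*]=k(\sigma^2+v_+)+pv_-$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
For the upper bound, apply Theorem~\ref{thm:main}(ii) with $g=\omega$ and
$D=0$. The accuracy is $(1-\varepsilon)^2\bar I$.

For the lower bound, take any equilibrium and define
\[
 V_t=\E[S_t\mid H_t],\qquad
 \widetilde D_t(\omega)=\E[S_t\mid H_t,\omega_t=\omega]-V_t,\qquad
 e_t=Y_t-X_t.
\]
The deviation in Lemma~\ref{lem:basic} can be confined to any event determined
by $H_t$, so $\widetilde D_t\in\mathcal K$ almost surely. The schedule $X$ has
$U=\theta-\pi$ and $d=p<1$, which violates \eqref{eq:ic}. Hence
$\ell=\min\{1,\operatorname{dist}(X,\mathcal K)\}$ is positive. Let $m>0$ be
the smallest probability of a point of $\Omega$. Given $H_t$, the variable
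$z_t=\widetilde D_t(\omega_t)-X_t$ has mean zero and second moment at least
$\ell^2$. So $|z_t|\geq\ell$ with conditional probability at least $m$.

Put $n=(1-\delta)^{-1/2}$ and $\psi(w)=\sqrt{n^2+w^2}$. This function is convex
and 1-Lipschitz, and $\psi(w)\geq\psi(\delta w)$. Since
$\E[\delta V_{t+1}+e_t\mid H_t,\omega_t]=V_t+z_t$, Jensen's inequality gives
\[
 \E\psi(V_{t+1})+\E|e_t|\geq\E\psi(\delta V_{t+1}+e_t)\geq\E\psi(V_t+z_t).
\]
The remainder $\psi(V+z)-\psi(V)-\psi'(V)z$ is non-negative and increases as
$z$ moves away from zero. On $[-2n,2n]$ we have $\psi''\geq1/(12n)$. The
remainder is therefore at least $\ell^2/(24n)$ when $|V|\leq n$ and
$|z|\geq\ell$. Moreover $\E V_t^2\leq\E S_t^2\leq Q/(1-\delta^2)\leq n^2/4$, so
$\Prb(|V_t|\leq n)\geq3/4$. It follows that
\[
 \E\psi(V_{t+1})-\E\psi(V_t)+\E|e_t|\geq\frac{m\ell^2}{32n}.
\]
The $V_t$ are bounded, so averaging gives
$\liminf_TT^{-1}\sum_{t<T}\E|e_t|\geq m\ell^2/(32n)$.

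Let $\Delta>0$ be the smallest gap between distinct values of $X$. Let $X_t'$
be a conditionally independent copy of $X_t$ given $g_0,\dots,g_t$. By
Lemma~\ref{lem:basic}(i),
\[
 Q\bar I-\E Y_t^2=\E e_t^2=\tfrac12\E(X_t-X_t')^2
 \geq\tfrac\Delta2\E|X_t-X_t'|\geq\tfrac\Delta2\E|e_t|.
\]
The claim holds with $c=\Delta m\ell^2/(64Q)$.
\end{proof}

\section{Robustness and boundaries}

\subsection{Continuous quality and noisy experts}

Let quality have any non-degenerate law on $[0,1]$, with mean $\pi$ and
variance $Q$. Let the score and the verdict be arbitrary finite signals, with
every verdict possible after every score and the verdict unaffected by the
message. Put $X=\E[q\mid\theta,r]-\pi$, and read $R(D_t)$ as the regression
slope $\Cov(q_t,S_t)/Q$. The proofs of Lemma~\ref{lem:basic} and
Theorem~\ref{thm:main} use nothing more, so the variance budget holds
unchanged. So does Proposition~\ref{prop:reward}(i), provided $G>0$.

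\subsection{Costly gaming and better-informed authors}

The upper bounds on accuracy and reward assume that gaming is free. The
equilibria of Theorem~\ref{thm:main}(ii) do not. Any non-negative cost of
presenting a false score only makes deviations less attractive.

Suppose instead that the author also observes $q_t$. The equilibria in which
$D$ is a multiple of the schedule \eqref{eq:lin}, or zero, survive. Given her
paper's quality, her expected credit under \eqref{eq:lin} is $q_t-\pi$ whatever
score she presents. Step 6 then shows that all strategies earn the same.

\subsection{A flood of submissions}

Let the author write $n$ papers a year, holding fixed her annual discount
factor and the expected number of her papers that experts read each year. Then
$p$ and $1-\delta$ are both of order $1/n$. With open records accuracy is
$O(1/n)$ by Proposition~\ref{prop:open}. With sealed records take $g=\theta$
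and $D=0$. The construction then makes no use of verdicts, so its constants do
not depend on $p$, and accuracy is at least $\rho-O(n^{-1/2})$. More
submissions dilute expert attention, but they also shorten the time between
papers, which makes the balance cheaper to maintain.

\section*{Data availability}

No data are used. Table~\ref{tab:numbers} is computed from
Propositions~\ref{prop:open} and \ref{prop:reward}.

\end{document}
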